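# Federated sampling at the communication cost of federated optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $M$ clients must exchange to draw one sample from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f$ is the average of their private functions. We assume that $f$ is $\mu$-strongly convex and that the clients have second-order similarity $\delta$. We give a protocol that reaches total variation error $\epsilon$ with $\tilde{\mathcal O}(d(M+M^{3/4}\sqrt{\delta/\mu}))$ bits over a broadcast channel, or $\tilde{\mathcal O}(dM(1+\sqrt{\delta/\mu}))$ bits over client–server links. The smoothness constant and $1/\epsilon$ appear only in logarithms. These bounds match the best known rates for minimizing $f$ with and without client sampling, respectively. The first is optimal up to logarithms among all protocols when $\delta\le\sqrt M\mu$. The protocol simulates an accelerated diffusion whose position is known to every client but whose momentum exists only as an average of private shares. It uses shared randomness and unrestricted local computation. If $\delta$ is replaced by the smoothness constant, it runs in polynomial time.

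## 1 Introduction

Bayesian federated learning asks for samples from a posterior whose data is spread over many clients. The target is

$$\pi(x)\propto e^{-f(x)},\qquad f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad x\in\mathbb R^d, \tag{1}$$

and only client $m$ knows $f_m$. As in federated optimization, communication is the scarce resource.

For optimization, local computation is known to save communication when the clients have similar curvature.

**Assumption 1** (Second-order similarity). For every $m$, the map $\nabla f_m-\nabla f$ is $\delta$-Lipschitz.

Under this assumption, a $\mu$-strongly convex $f$ can be minimized by exchanging $\tilde{\mathcal O}(M\sqrt{\delta/\mu})$ vectors (Kovalev et al., 2022). Client sampling reduces this to $\tilde{\mathcal O}(M+M^{3/4}\sqrt{\delta/\mu})$ vectors (Khaled and Jin, 2023). Neither count has a polynomial dependence on the dimension, the accuracy, or the smoothness constant $L$, which can be far larger than $\delta$.

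The guarantees for sampling are weaker. Every bound we know for (1) is polynomial in $\kappa=L/\mu$, and most also pay extra powers of $d$ or $1/\epsilon$. One reason is that an optimizer converges to a point, so a control variate eventually removes all disagreement between the clients. A sampler keeps moving, so the disagreement persists and biases its output. This leaves the following question open:

> *Can a federated posterior be sampled to high accuracy with no more communication than the best methods use to find its mode?*

### 1.1 Contributions

We show that it can, when communication is measured in bits.

- **A protocol for sampling paths (Theorem 1).** Suppose each client holds a private drift for a Gaussian chain. If the drifts are close, the clients can agree on a path of the chain with the *average* drift using polylogarithmically many bits. The cost does not depend on the dimension or on the number of steps.
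- **An accelerated diffusion that this protocol can simulate (Theorem 2).** Its Brownian noise acts only on the position, and it contracts relative entropy in time $\mathcal O(1/\sqrt\mu)$.
- **A sampler with the rates of optimization (Theorem 3).** Combining the two gives the bounds in Table 1. A lower bound (Theorem 4) shows that the broadcast complexity is $\tilde\Theta(Md)$ whenever $\delta\le\sqrt M\mu$.

These results concern total bits. The protocol uses many short rounds, and its general form needs exponential local computation.

## 2 Related work

| Task | Method | Bits, up to logarithms | Channel |
|---|---|---|---|
| Minimize | Kovalev et al. (2022) | $dM\sqrt{\delta/\mu}$ | links |
| Minimize | Khaled and Jin (2023); Lin et al. (2023) | $d(M+M^{3/4}\sqrt{\delta/\mu})$ | links |
| Sample | Fan et al. (2023); Altschuler and Chewi (2024) | $d^{3/2}M\kappa$ | links |
| Sample | OpenAI (2026), for $\kappa\le2$, $\epsilon=1/10$ | $C_a\,d^{1+a}M$, any $a>0$ | links |
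| Sample | Gibbs sampler (Ascolani et al., 2024) | $dM\kappa$ | links |
| Sample | **Theorem 3** | $dM\sqrt{\delta/\mu}$ | links |
| Sample | **Theorem 3** | $d(M+M^{3/4}\sqrt{\delta/\mu})$ | broadcast |
| Sample | **Lower bound, Theorem 4** | $dM$ | either |

*Table 1. Communication for $\delta\ge\mu$. For earlier methods we charge $\tilde{\mathcal O}(1)$ bits per real number. The three earlier samplers are centralized, and we list the cost of distributing their queries directly.*

**Optimization under similarity.** This line of work starts with DANE (Shamir et al., 2014). Arjevani and Shamir (2015) and Lin et al. (2023) prove lower bounds matching the first two rows for restricted classes of algorithms. The second row and its lower bound concern an averaged, weaker form of Assumption 1. We use the SVRG correction (Johnson and Zhang, 2013). Like Khaled and Jin (2023), we let a client handle its own function exactly, and we balance rare full synchronizations against cheap steps with sampled clients.

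**Federated sampling.** Existing methods use local steps (Deng et al., 2021; Plassier et al., 2023), compression (Vono et al., 2022), or Hamiltonian dynamics, with which Liang et al. (2026) bring the number of rounds below $\sqrt d$. To our knowledge, none attains the rates of optimization.

**Compression of interactive protocols.** We communicate proposals by the correlated sampling technique of Braverman and Rao (2011), in the Poisson form of Li and El Gamal (2018). Cutting a process into pieces of small information follows Barak et al. (2010). Our acceptance rule uses the Poisson device from exact simulation of diffusions (Beskos et al., 2006). Gopi et al. (2022) use a related rule for finite sums. The additional difficulty here is that no party knows the law to be sampled.

**Accelerated sampling.** Our diffusion combines the augmented density of the proximal sampler (Lee et al., 2021), random integration times (Bou-Rabee and Sanz-Serna, 2017), and noise on the position (Li et al., 2022). The idea of proving accelerated entropy decay by testing the velocity against an optimal transport map is due to Lu (2026). See Monmarché and Wang (2026) and Mitra et al. (2026) for randomized Hamiltonian Monte Carlo. Those works treat different dynamics, so we give a full proof.

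## 3 Preliminaries

**Assumption 2.** The function $f$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_m(0)\|\le G$ for all $m$.

The individual $f_m$ need not be convex. The parties know $\mu,L,\delta,G$. Rescaling $x$ and enlarging constants, we take $\mu=1$ and $L,\delta,G\ge1$, except where $\mu$ is displayed and in Theorem 4. For a sufficiently large absolute constant $C$, let

$$\Theta=2dML\delta G/\epsilon,\qquad \ell=\lceil C\log\Theta\rceil .$$

The notation $\tilde{\mathcal O}$ hides powers of $\ell$. A bar denotes the average over $m=1,\dots,M$.

We use the public-coin model: shared randomness and local computation are free. On a **broadcast channel**, each bit is heard by everyone and counted once. On **links**, each bit sent between the server and one client is counted. A protocol **samples $P$ with error $\epsilon$** if it can be coupled with $X\sim P$ so that all clients output $X$ with probability at least $1-\epsilon$.

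## 4 Algorithms and theory

We first show how to sample a short piece of a path. We then choose a diffusion suited to that method, and finally assemble the sampler. All proofs are in the supplementary material.

### 4.1 Basics: sampling a path with an averaged drift

Let $X=(X_1,\dots,X_S)\in\mathbb R^{Sd}$. Party $m$ holds a map $a^m(X)=(a^m_1,\dots,a^m_S)$, where $a^m_k$ depends only on $X_1,\dots,X_{k-1}$. This defines a chain with conditional laws $\mathcal N(a_k^m,I)$ and density

$$p_m(X)=(2\pi)^{-Sd/2}\exp\left(-\tfrac12\|X-a^m(X)\|^2\right).$$

We want to sample the density $p$ defined in the same way by $\bar a$. Proposals come from a party numbered $0$. Unless stated otherwise, this party is client 1 and $a^0=a^1$.

If two parties hold reals $s$ and $s'$, a **comparison** draws a shared uniform $\theta\in[0,1)$. The parties announce the parities of $\lfloor s+\theta\rfloor$ and $\lfloor s'+\theta\rfloor$, and the comparison *fires* if they differ. It costs two bits, and it fires with probability $|s-s'|$ whenever $|s-s'|\le1$.

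> **Algorithm 1: Joint path sampling.** Repeat at most $3\ell$ times, with fresh randomness.
>
> 1. Draw a shared unit-rate Poisson process of points $(u,t)\in\mathbb R^{Sd}\times(0,\infty)$. Give each point an independent uniform $2\ell$-bit label.
> 2. Party 0 announces the label of the point minimizing $t/p_0(u)$. The proposal $X$ is the first coordinate of this point.
> 3. Each client $m$ recovers $X$ by finding that label among the points with $t\le2\ell\,p_m(u)$.
> 4. Run a $\mathrm{Poisson}(1)$ number of *likelihood tests*. Each picks a uniform client $m$, and passes if a comparison of $\log p_m(X)+\frac12$ with $\log p_0(X)$ fires.
> 5. Run a $\mathrm{Poisson}(1/4)$ number of *variance tests*. Each picks independent uniform clients $m,m'$ and a shared $g\sim\mathcal N(0,I_{Sd})$. It passes if two independent comparisons of $\langle g,a^m(X)\rangle$ with $\langle g,a^{m'}(X)\rangle$ both fire.
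> 6. If every test passes, output $X$.
>
> A client that finds no unique match uses an arbitrary point. The output is arbitrary if no proposal is accepted or if more than $12\ell$ tests are requested in total.

**Theorem 1.** Suppose that $\|a^m(X)-\bar a(X)\|^2\le 1/(128\ell)$ for all $X$ and all $m\in\{0,\dots,M\}$. Then Algorithm 1 broadcasts $\mathcal O(\ell^2)$ bits and samples $p$ with error at most $30M\ell e^{-\ell}$.

**Why smoothness does not enter.** The hypothesis involves only differences between drifts. Whatever the drifts have in common is used locally in step 3 and is never transmitted. Since the cost does not depend on $S$, we can also discretize a diffusion very finely.

### 4.2 An accelerated diffusion

To apply Theorem 1, the disagreement between drifts must be small compared with the noise. Accelerated Langevin dynamics injects very little noise, because its momentum has to persist for a long time. We resolve this conflict in two steps.

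**Step (a): Put the noise on the position.** For $\tau\in(0,1]$, consider

$$
\begin{aligned}
dx_t&=\Big[v_t-\tau\nabla f(x_t)-\frac{x_t-y_t}{\tau}\Big]dt+\sqrt{2\tau}\,dB_t,\\
dy_t&=v_t\,dt,\qquad dv_t=-\nabla f(x_t)\,dt .
\end{aligned}\tag{2}
$$

In the coordinates $(y,z,v)$ with $z=x-y$, this is a Hamiltonian flow in $(y,v)$ plus a Langevin diffusion in $z$. Both preserve

$$\Pi\propto\exp\Big(-f(x)-\frac{\|x-y\|^2}{2\tau^2}-\frac{\|v\|^2}2\Big).$$

Under $\Pi$, we have $x\sim\pi$, and $z/\tau$ and $v$ are standard Gaussian.

Define a Markov kernel $Q$ on $\mathbb R^d$ as follows. From $x_0$, draw $y_0\sim\mathcal N(x_0,\tau^2I)$ and $v_0\sim\mathcal N(0,I)$. Run (2) for an independent exponential time $T$ of mean $8$, and return $x_T$. Then $\pi Q=\pi$.

**Theorem 2.** For every $\tau\in(0,1]$ and every law $\rho$ with bounded density relative to $\pi$,

$$\mathrm{KL}(\rho Q\,\|\,\pi)\le\tfrac34\,\mathrm{KL}(\rho\,\|\,\pi).$$

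**Step (b): Split the momentum among the clients.** Given the path of $x$, the variables $v$ and $y$ are affine in $f$. Each client can therefore keep shares $v^m,y^m$ whose averages are exactly $v,y$. Nobody needs to learn these averages precisely. They affect $x$ only through its drift, and Algorithm 1 averages drifts implicitly.

### 4.3 The split-momentum sampler

Given an anchor $w$, let $\hat x$ be the projection of $x$ onto the ball of radius $r$ around $w$. Client $m$ models the path by the following chain, in which $c^m$ is a control variate and the $\xi_k$ are standard Gaussian:

$$
\begin{aligned}
g^m_k&=\nabla f_m(\hat x_k)+c^m, & b^m_k&=v^m_k-\tau g^m_k-(x_k-y^m_k)/\tau,\\
v^m_{k+1}&=v^m_k-hg^m_k, & x_{k+1}&=x_k+hb^m_k+\sqrt{2\tau h}\,\xi_k,\\
y^m_{k+1}&=y^m_k+hv^m_k .
\end{aligned}\tag{3}
$$

For $\tau\in[\delta^{-1/2},1]$, set

$$r=27\tau\sqrt{d\ell},\qquad q=\tfrac12\delta\tau^2r,\qquad n=\lceil5184\,\ell\delta^2\tau^2r^2\rceil,\qquad S=\Big\lceil\frac{\ell^{12}L^4d}{\tau^2\epsilon^2}\Big\rceil .$$

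Let $[u]$ be the nearest point to $u$ on the grid of mesh $2q/\sqrt d$, so that $\|u-[u]\|\le q$. Grid points are sent with $\mathcal O(\ell)$ bits per coordinate. An overflow counts as a failure.

> **Algorithm 2: One cycle from a common point $x_0$.**
>
> 1. Draw $T,y_0,v_0$ as in $Q$, using shared randomness. If $T>8\ell$, return $x_0$. Otherwise set $y^m=y_0$ and $v^m=v_0$ for all $m$.
> 2. Divide $[0,T]$ into $\lceil T/\tau\rceil$ equal epochs, each epoch into $n$ blocks, and each block into $S$ steps. Let $h$ be the step length.
> 3. At the start of each epoch, let $w$ be the current position and $u^m=\nabla f_m(w)$. Each client sends $[u^m],[v^m],[y^m]$, and the server returns the three averages. Client $m$ sets
> $$c^m=\overline{[u]}-[u^m],\qquad v^m\gets v^m+\overline{[v]}-[v^m],\qquad y^m\gets y^m+\overline{[y]}-[y^m].$$
> 4. In each block, draw the next $S$ positions by Algorithm 1, applied to the models (3) with positions divided by $\sqrt{2\tau h}$. Each client updates $v^m,y^m$ along the drawn path.
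> 5. Return the last position.

> **Algorithm 3: The full sampler.** Let $J=\lceil2\log_2G\rceil$ and start at the origin. For $\beta=2^{-J},2^{-J+1},\dots,1$:
>
> 1. Pass to the coordinates $u=\sqrt\beta\,x$ and the functions $\beta f_m(u/\sqrt\beta)$.
> 2. Add shared noise $\mathcal N(0,I/(2L))$ to the current point.
> 3. Run $8\ell$ cycles of Algorithm 2.

**Theorem 3.** Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$, Algorithm 3 samples $\pi$ with error at most $\epsilon$. With a suitable choice of $\tau$, its worst-case communication is

$$\tilde{\mathcal O}\Big(d\Big(M+M^{3/4}\sqrt{\delta/\mu}\Big)\Big)\ \text{bits on a broadcast channel,}$$

$$\tilde{\mathcal O}\Big(dM\Big(1+\sqrt{\delta/\mu}\Big)\Big)\ \text{bits on links.}$$

**Communication complexity.** There are $\tilde{\mathcal O}(1/\tau)$ epochs. Each costs $\tilde{\mathcal O}(Md)$ bits for synchronization and $\tilde{\mathcal O}(\delta^2\tau^4d)$ broadcast bits for its blocks. Balancing these two costs gives the exponent $3/4$.

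**Theorem 4.** Let $\mu=L=1$, $\delta=0$ and $G=4M\sqrt d$. Any protocol that samples $\pi$ with error $1/8$ on every such instance sends at least $(M-1)d/6$ bits in expectation on some instance, even on a broadcast channel.

**Optimality.** By Theorem 4, the broadcast bound is optimal up to logarithms for $\delta\le\sqrt M\mu$. We do not prove that its second term is necessary. However, a sample from $e^{-\beta f}$ minimizes $f$ to within $\tilde{\mathcal O}(d/\beta)$, and scaling leaves $\delta/\mu$ unchanged. A polynomial improvement of that term would therefore also improve the best known rate for optimization.

**Computational complexity.** The expensive part is the search over the Poisson process in Algorithm 1. It can be avoided when a surrogate for $f$ is public.

**Corollary 5.** Suppose also that everyone knows a function $f_0$ such that $\nabla f_0-\nabla f$ is $\delta$-Lipschitz. Then the bounds of Theorem 3 are achieved with $\mathrm{poly}(\Theta)$ gradient evaluations and real arithmetic operations. If every $f_m$ is $L$-smooth, this applies with $f_0=0$ and $\delta=2L$.

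## 5 Conclusion

Under second-order similarity, a strongly log-concave posterior can be sampled over a broadcast channel with as few bits as the best methods use to find its mode, up to logarithms. Four questions remain open:

- Can the same bit count be achieved in few rounds?
- Can it be achieved in polynomial time without a public surrogate?
- Does the $M^{3/4}$ rate hold on links?
- Does it hold under averaged similarity?

# Supplementary Material

## A Basic facts and notation

Write $I(\rho\|\nu)=\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2$, and let $x_*$ minimize $f$. Facts 1–4 are classical. For Facts 1 and 3, see Villani (2003, Chapters 2, 4 and 9).

**Fact 1** (Log-Sobolev and Talagrand inequalities). If $\nu$ is $\alpha$-strongly log-concave, then $\mathrm{KL}(\rho\|\nu)\le I(\rho\|\nu)/(2\alpha)$ and $W_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu)/\alpha$. We also use that $\nu*\mathcal N(0,\tau^2I)$ is $\alpha/(1+\alpha\tau^2)$-strongly log-concave.

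**Fact 2.** If the law of $v$ has relative entropy $K$ with respect to $\mathcal N(0,I)$, then for every $D\succ0$,

$$\|\mathbb Ev\|^2\le2K,\qquad \mathbb E[v^\top(I-D)v]\le2K-\log\det D .$$

Both follow from the Donsker–Varadhan inequality $\mathbb E\varphi(v)\le K+\log\mathbb E_{\mathcal N(0,I)}e^\varphi$, with $\varphi$ linear or $\varphi(v)=\frac12v^\top(I-D)v$.

**Fact 3** (Brenier, McCann). Let $\rho,\nu$ be positive densities on $\mathbb R^d$ with finite second moments. There is a convex $\Psi:\mathbb R^d\to\mathbb R$ such that $\Phi=\nabla\Psi$ transports $\rho$ to $\nu$ optimally. Its Alexandrov Hessian $D$ satisfies $\rho(y)=\nu(\Phi(y))\det D(y)$ almost everywhere.

**Fact 4** (Girsanov). Let $P,P'$ be the laws on $[0,T]$ of $dx=b\,dt+\sigma\,dB$ and $dx=b'dt+\sigma\,dB$ from the same point. Suppose that $b,b'$ are non-anticipating path functionals, Lipschitz in the supremum norm. Then $\mathrm{KL}(P\|P')\le\frac1{2\sigma^2}\mathbb E_P\int_0^T\|b_t-b'_t\|^2dt$.

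**Fact 5.** A standard Gaussian $\xi\in\mathbb R^d$ satisfies $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. Moreover,

$$\mathbb E_\pi e^{\|x-x_*\|^2/4}\le\mathbb E_\pi e^{(f(x)-f(x_*))/2}\le2^d .$$

*Proof.* The first claim is a Gaussian integral. Let $U(u)=f(x_*+u)-f(x_*)$. Strong convexity gives $U(u)\ge\|u\|^2/2$. Convexity gives $U(u/2)\le U(u)/2$, so $\int e^{-U/2}\le2^d\int e^{-U}$. ∎

## B Proofs for joint path sampling (Algorithm 1)

*Proof of Theorem 1.* Put $\gamma=e^{-\ell}$. We may assume $30M\ell\gamma<1$, which implies $\ell\ge5$ and $5M\gamma\le1/30$. By hypothesis, any two of the vectors $a^m(X)$ are at squared distance at most $1/(32\ell)$.

**Typical paths.** Let $E$ be the set of $X$ with $|\log p_m(X)-\log p_0(X)|\le\frac12$ for all $m$. Under $p_0$ or $p$, write $X=a^\circ+\xi$, where $a^\circ$ is $a^0$ or $\bar a$ respectively and $\xi$ consists of the Gaussian innovations. Then

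$$\log\frac{p_m}{p_0}=\langle\xi,a^m-a^0\rangle+\tfrac12\|a^\circ-a^0\|^2-\tfrac12\|a^\circ-a^m\|^2 .$$

The last two terms contribute at most $1/4$ in absolute value. The first is a conditionally Gaussian martingale with total conditional variance at most $1/(32\ell)$. Its absolute value exceeds $1/4$ with probability at most $2\gamma$. Hence

$$p_0(E^c)\le2M\gamma,\qquad p(E^c)\le2M\gamma. \tag{4}$$

**Decoding.** The points $(u,t/p_0(u))$ form a Poisson process with intensity $p_0(u)\,du\,ds$. Thus $X\sim p_0$, and the minimum ratio is a standard exponential variable. This ratio is at most $\ell$ with probability $1-\gamma$. If also $X\in E$, the selected point satisfies $t\le\ell p_0(X)\le2\ell p_m(X)$, so it is on every client's list.

Each list has expected size $2\ell$, and labels are independent of positions. The chance that a given list contains another point with the announced label is therefore at most $2\ell\,4^{-\ell}\le2\gamma$. Altogether, decoding a proposal fails with probability at most $5M\gamma$.

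**Acceptance.** Consider the idealized protocol in which every client is given each proposal. If a test passes with probability $s$, then a $\mathrm{Poisson}(\lambda)$ number of independent copies all pass with probability $e^{\lambda(s-1)}$. For $X\in E$, all likelihood tests therefore pass with probability

$$\exp\Big(\frac1M\sum_{m=1}^M\log\frac{p_m(X)}{p_0(X)}-\frac12\Big).$$

Let $V=\frac1M\sum_{m=1}^M\|a^m-\bar a\|^2$ and $Z=\langle g,a^m-a^{m'}\rangle$, so that $\mathbb EZ^2=2V$. A variance test passes with conditional probability $Z^2$ when $|Z|\le1$, and with conditional probability at most $Z^2$ otherwise. Given $m,m'$, the variable $Z$ is Gaussian with variance $\sigma^2\le1/(32\ell)$. By Cauchy–Schwarz,

$$\mathbb E[Z^2\mathbf 1_{|Z|>1}\mid m,m']\le\sqrt6\,\sigma^2e^{-1/(4\sigma^2)}\le\gamma .$$

So one variance test passes with probability in $[2V-\gamma,2V]$. All of them pass with probability in $e^{V/2-1/4}\,[1-\gamma,1]$.

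The identity $\frac1M\sum_m\|X-a^m\|^2=\|X-\bar a\|^2+V$ gives $\log p=\frac1M\sum_m\log p_m+V/2$. Hence the acceptance probability $A(X)$ satisfies

$$A(X)\,p_0(X)\in e^{-3/4}p(X)\,[1-\gamma,1]\qquad\text{for }X\in E .$$

Together with (4), this gives $\|Ap_0-e^{-3/4}p\|_{L^1}\le5M\gamma$. Each proposal is therefore accepted with probability at least $1/3$. The law of an accepted proposal is within $5e^{3/4}M\gamma\le11M\gamma$ of $p$ in total variation.

**Totals.** All proposals are rejected with probability at most $(2/3)^{3\ell}\le\gamma$. The number of tests is dominated by a $\mathrm{Poisson}(15\ell/4)$ variable, which exceeds $12\ell$ with probability at most $\gamma$. The total error is at most $(15M\ell+11M+2)\gamma\le30M\ell\gamma$. Labels cost at most $6\ell^2$ bits, and tests cost at most $48\ell$ bits. ∎

## C Proofs for the diffusion

*Proof of Theorem 2.* Let $\lambda=1/8$ and $H_0=\mathrm{KL}(\rho\|\pi)$.

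**Reduction to smooth data.** We may assume that $f$ is smooth, with bounded derivatives of every order at least two. Indeed, convolving with a Gaussian of vanishing variance preserves strong convexity and approximates both $f$ and $\nabla f$ uniformly. The ratio of the target densities then tends to one uniformly. The solutions of (2) converge by Grönwall's inequality, and relative entropy is lower semicontinuous.

We may also assume that $d\rho/d\pi$ is smooth, positive, and constant outside a compact set. Any bounded density is an $L^1(\pi)$ limit of uniformly bounded densities of this kind, and the relative entropies converge.

**Entropy dissipation.** In the coordinates $(y,z,v)$, the generator of (2) is $\mathcal A+\tau\mathcal L$, where

$$\mathcal A=v\cdot\nabla_y-\nabla f(y+z)\cdot\nabla_v,\qquad\mathcal L=\Delta_z-\big(\nabla f(y+z)+z/\tau^2\big)\cdot\nabla_z .$$

In $L^2(\Pi)$, the operator $\mathcal A$ is antisymmetric and $\mathcal L$ is symmetric. Let $\nu_t$ be the law at time $t$. Its density $\varphi_t=d\nu_t/d\Pi$ evolves under the diffusion semigroup generated by $-\mathcal A+\tau\mathcal L$. Hence $\varphi_t$ stays between the two positive bounds of $\varphi_0$, and its spatial derivatives are bounded on bounded time intervals. This justifies the integrations by parts below. In particular,

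$$\frac d{dt}\mathrm{KL}(\nu_t\|\Pi)=-\tau I_t,\qquad I_t=\mathbb E_{\nu_t}\|\nabla_z\log\varphi_t\|^2 .$$

Let $\nu=\int_0^\infty\lambda e^{-\lambda t}\nu_t\,dt$, whose $x$-marginal is $\rho Q$. Below, $\mathbb E$ refers to $\nu$, and superscripts denote marginals. Define

$$H_1=\mathrm{KL}(\nu^{xy}\|\Pi^{xy}),\qquad K=\mathbb E\,\mathrm{KL}\big(\nu(v\mid y)\,\|\,\mathcal N(0,I)\big).$$

We have $\mathrm{KL}(\nu_0\|\Pi)=H_0$. The dissipation identity, convexity of relative entropy and the chain rule give

$$H_1+K\le\mathrm{KL}(\nu\|\Pi)\le H_0,\qquad\frac{\tau^2}2\int_0^\infty\lambda e^{-\lambda t}I_t\,dt\le\frac{\lambda\tau H_0}2\le\frac{\lambda H_0}2. \tag{5}$$

**The mean force is almost a subgradient.** Write the conditional density of $x$ given $y$ under $\Pi$ as

$$R_y(x)=\exp\Big(F(y)-f(x)-\frac{\|x-y\|^2}{2\tau^2}\Big),$$

so that $\Pi^y\propto e^{-F}$. Fix $t,y,y'$. Put $\chi=\nu_t(x\mid y)$ and $e=y-y'$. Directly from the definition,

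$$\mathrm{KL}(\chi\|R_{y'})=\mathrm{KL}(\chi\|R_y)+F(y)-F(y')+\frac{\langle\mathbb E_\chi x-y,e\rangle}{\tau^2}+\frac{\|e\|^2}{2\tau^2}.$$

Since $\nabla\log(R_y/R_{y'})=e/\tau^2$ and $\mathbb E_\chi\nabla\log\chi=0$, we also have

$$\frac{\tau^2}2I(\chi\|R_{y'})=\frac{\tau^2}2I(\chi\|R_y)+\Big\langle\mathbb E_\chi\nabla f+\frac{\mathbb E_\chi x-y}{\tau^2},e\Big\rangle+\frac{\|e\|^2}{2\tau^2}.$$

The density $R_{y'}$ is $\tau^{-2}$-strongly log-concave. By Fact 1, the first expression is at most the second, so

$$\mathrm{KL}(\chi\|R_y)+F(y)-F(y')\le\frac{\tau^2}2I(\chi\|R_y)+\langle\mathbb E_\chi\nabla f,\,y-y'\rangle. \tag{6}$$

Let $\Phi=\nabla\Psi$ transport $\nu^y$ to $\Pi^y$, with Hessian $D$ as in Fact 3. Then $D\succ0$ almost everywhere, and

$$\mathrm{KL}(\nu^y\|\Pi^y)=\mathbb E\big[F(y)-F(\Phi(y))+\log\det D(y)\big].$$

Each term is integrable, because $F$ grows at most quadratically and $\log(d\nu^y/d\Pi^y)$ is bounded.

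Take $y'=\Phi(y)$ in (6), and average over $y\sim\nu_t^y$ and then over $t$. By Jensen's inequality, the average of $I(\chi\|R_y)$ over $y$ is at most $I_t$. By joint convexity of relative entropy, the overall average of $\mathrm{KL}(\chi\|R_y)$ is at least $\mathbb E\,\mathrm{KL}(\nu(x\mid y)\|R_y)$. The chain rule and (5) now give

$$H_1\le\frac{\lambda H_0}2+\mathbb E\langle\nabla f(x),y-\Phi(y)\rangle+\mathbb E\log\det D(y). \tag{7}$$

**Relating force to velocity.** Let $\psi$ be smooth with bounded Hessian. The function $t\mapsto\mathbb E_{\nu_t}\langle v,\nabla\psi(y)\rangle$ vanishes at $t=0$. Differentiate it using (2), and integrate by parts against $\lambda e^{-\lambda t}$. This gives

$$\mathbb E[v^\top\nabla^2\psi(y)\,v]=\mathbb E\langle\nabla f(x)+\lambda v,\nabla\psi(y)\rangle. \tag{8}$$

We claim that (8) holds with "$\le$" for $\psi=\Psi$, with $D$ in place of $\nabla^2\psi$. For large $k$, let $\Psi_k(y)=\inf_u\{\Psi(u)+k\|y-u\|\}$. This function is convex and Lipschitz, and $\|\nabla\Psi_k\|\le\|\nabla\Psi\|$ almost everywhere. It equals $\Psi$ on any fixed ball once $k$ is large enough.

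Apply (8) to mollifications of $\Psi_k$. Their gradients and Hessians converge almost everywhere to the gradient and Alexandrov Hessian of $\Psi_k$. Remove the mollification, and then let $k\to\infty$. In both limits, use Fatou's lemma on the left and dominated convergence on the right. This proves the claim.

Subtract the resulting inequality from (8) for $\psi=\|y\|^2/2$, and apply Fact 2 conditionally on $y$:

$$\mathbb E\langle\nabla f(x)+\lambda v,\,y-\Phi(y)\rangle\le\mathbb E[v^\top(I-D(y))v]\le2K-\mathbb E\log\det D(y). \tag{9}$$

**Conclusion.** The law $\Pi^y=\pi*\mathcal N(0,\tau^2I)$ is $\frac12$-strongly log-concave, so $\mathbb E\|y-\Phi(y)\|^2\le4H_1$ by Fact 1. By Fact 2 and Cauchy–Schwarz,

$$|\mathbb E\langle v,y-\Phi(y)\rangle|\le\sqrt{8KH_1}\le\sqrt2\,(K+H_1)\le\sqrt2\,H_0 .$$

Combining this with (7), (9) and $K\le H_0-H_1$ yields

$$3H_1\le\big(2+(\tfrac12+\sqrt2)\lambda\big)H_0\le\tfrac94H_0 .$$

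Finally, $\mathrm{KL}(\rho Q\|\pi)\le H_1$ by marginalization. ∎

## D Proofs for the sampler (Algorithms 2 and 3)

In this section, $\mathrm{poly}$ denotes a polynomial in $(\Theta,\ell)$ whose degree and coefficients do not depend on $C$.

**Lemma 1** (The clients' models stay close). Suppose that no overflow occurs. Then the averages $\bar v,\bar y,\bar b$ obey (3) with $\bar g_k=\nabla f(\hat x_k)$, and every block satisfies the hypothesis of Theorem 1.

*Proof.* The corrections in step 3 of Algorithm 2 sum to zero over the clients. Since (3) is affine in $(g^m,v^m,y^m)$, the first claim follows.

After synchronization, each of $\nabla f_m(w)+c^m$, $v^m$ and $y^m$ is within $2q=\delta\tau^2r$ of its average. An epoch lasts at most $\tau\le1$, and $\|\hat x_k-w\|\le r$. By Assumption 1, along *every* path in the epoch,

$$
\begin{aligned}
\|g^m_k-\bar g_k\|&\le2q+\delta r\le2\delta r,\\
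\|v^m_k-\bar v_k\|&\le2q+2\delta r\tau\le3\delta r\tau,\\
\|y^m_k-\bar y_k\|&\le2q+3\delta r\tau^2=4\delta r\tau^2 .
\end{aligned}
$$

Thus $\|b^m_k-\bar b_k\|\le9\delta r\tau$. The normalized conditional means are $(x_k+hb^m_k)/\sqrt{2\tau h}$, and $Sh\le\tau/n$. Therefore

$$\|a^m-\bar a\|^2\le\frac{Sh}{2\tau}\,81\delta^2r^2\tau^2\le\frac{81\delta^2r^2\tau^2}{2n}\le\frac1{128\ell}.\qquad∎$$

**Lemma 2** (One cycle). Suppose that the clients share $x_0\sim\rho$, where $d\rho/d\pi\le e^{17d\ell}$. Then Algorithm 2 samples $\rho Q$ with error at most $\mathcal O(\epsilon/\ell^3)+\mathrm{poly}\cdot e^{-\ell}$.

*Proof.* The event $T>8\ell$ has probability $e^{-\ell}$. Condition on a value $T\le T_0:=8\ell$. We compare four processes in turn: the diffusion (2), its Euler scheme, the Euler scheme with gradients taken at $\hat x_k$, and the protocol.

**Discretization.** The path law of (2) has density at most $e^{17d\ell}$ relative to the stationary path law. By Fact 5 and Jensen's inequality, each of $x_t-x_*$, $v_t$ and $z_t/\tau$ has $L^2$ norm at most $B=\sqrt{72d\ell}$. The drift of $x$ therefore has $L^2$ norm at most $3LB$. For $|t-s|\le h\le1$,

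$$\|x_t-x_s\|_{L^2}\le3LBh+\sqrt{2dh}\le\omega:=4LB\sqrt h .$$

Feed the grid values of this path into the Euler recursions for $v$ and $y$, and call the results $v_k^h,y_k^h$. For $t\in[kh,(k+1)h)$,

$$
\begin{aligned}
\|v_t-v^h_k\|_{L^2}&\le T_0L\omega+hLB\le2T_0L\omega,\\
\|y_t-y^h_k\|_{L^2}&\le2T_0^2L\omega+hB\le3T_0^2L\omega .
\end{aligned}
$$

Given $(x_0,y_0,v_0)$, the exact and Euler drifts of $x$ are both Lipschitz functionals of the path of $x$. By the bounds above, they differ by at most $7T_0^2L\omega/\tau$ in $L^2$. Since $h\le\tau/S$, Fact 4 bounds the relative entropy between the two path laws by

$$\frac{49\,T_0^5L^2\omega^2}{4\tau^3}=\mathcal O\Big(\frac{\ell^6L^4d}{\tau^2S}\Big)=\mathcal O(\epsilon^2/\ell^6).$$

By Pinsker's inequality, their total variation distance is $\mathcal O(\epsilon/\ell^3)$.

**Projection.** For $0\le t-s\le\tau$,

$$\frac{x_t-x_s}{3\tau}=\frac13\Big(\frac1\tau\int_s^tv_u\,du+\frac{z_t}\tau-\frac{z_s}\tau\Big).$$

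At stationarity, this is a convex combination of standard Gaussian vectors and zero. Jensen's inequality gives $\mathbb E\exp(\|x_t-x_s\|^2/(36\tau^2))\le2^{d/2}$. From our initial law, it follows that

$$\Pr(\|x_t-x_s\|>r)\le e^{17d\ell}\,2^{d/2}\,e^{-20d\ell}\le e^{-\ell}.$$

There are at most $\mathrm{poly}$ grid times. So the Euler path stays within $r$ of its current anchor, except with probability $\mathcal O(\epsilon/\ell^3)+\mathrm{poly}\cdot e^{-\ell}$. On such paths, the projection has no effect.

**Overflow.** We have $\|x_*\|\le G$. By Fact 5, the norms of $x_0,y_0,v_0$ are at most $\mathrm{poly}$, except with probability $\mathcal O(e^{-\ell})$. If the projection is never active, then $\|x_k-x_0\|\le r\lceil T_0/\tau\rceil$ throughout.

Since $\|\nabla f_m(x)\|\le G+(L+\delta)\|x\|$, all gradients and the averages $\bar v,\bar y$ are then bounded by $\mathrm{poly}$. So are the shares, by induction over epochs and the estimates in Lemma 1. The grid mesh is at least $1/\mathrm{poly}$, so $\mathcal O(\ell)$ bits per coordinate suffice. The server's averages are exactly representable with $\mathcal O(\log M)$ further bits per coordinate.

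**Simulation.** By Lemma 1, the target $p$ of each block is the conditional law of that block under the projected Euler scheme. Couple the protocol with this scheme block by block, until the first disagreement or overflow. By Theorem 1, each of the at most $\mathrm{poly}$ blocks adds $30M\ell e^{-\ell}$ to the failure probability. Summing all the errors proves the lemma. ∎

**Lemma 3** (Warm start). If $f(x')-f(x_*)\le4(d+\ell)$, then $\mathcal N(x',I/(2L))$ has density at most $e^{17d\ell}$ relative to $\pi$.

*Proof.* Let $\Delta=f(x')-f(x_*)$. Smoothness gives $\|\nabla f(x')\|^2\le2L\Delta$, and hence

$$f(x)-f(x_*)\le\Delta+\frac{\|\nabla f(x')\|^2}{2L}+L\|x-x'\|^2\le2\Delta+L\|x-x'\|^2 .$$

Strong convexity gives $\int e^{-(f-f(x_*))}\le(2\pi)^{d/2}$. The density ratio is thus at most $(2L)^{d/2}e^{2\Delta}\le e^{17d\ell}$. ∎

### D.1 Proof of Theorem 3

**Correctness.** For $\beta\le1$, the functions $\beta f_m(u/\sqrt\beta)$ satisfy both assumptions with the same constants. Suppose that a stage starts at a common point with $\beta(f(x)-f(x_*))\le4(d+\ell)$. This holds in the first stage, because $\beta(f(0)-f(x_*))\le\beta G^2/2\le1$.

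Lemma 3 supplies a law $\rho$ with density ratio at most $e^{17d\ell}$. Since $Q$ preserves the target, every $\rho Q^j$ obeys the same bound. We can therefore apply Lemma 2 to replace the $8\ell$ cycles, one at a time, by steps of $Q$. By Theorem 2 and Pinsker's inequality, the total variation distance from $\rho Q^{8\ell}$ to the stage's target is at most

$$\sqrt{17d\ell\,(3/4)^{8\ell}}\le\sqrt{17d\ell}\;e^{-\ell}.$$

By Fact 5, an exact sample from that target satisfies $\beta(f(x)-f(x_*))\le2(d+\ell)$, except with probability $e^{-\ell}$. This is the starting condition for the stage $2\beta$.

There are at most $\ell$ stages, so the total error is $\mathcal O(\epsilon/\ell)+\mathrm{poly}\cdot e^{-\ell}$. For a large enough absolute constant $C$, this is at most $\epsilon$.

**Communication.** There are $\mathcal O(\ell^3/\tau)$ epochs in total. Each has one synchronization, which costs $\mathcal O(Md\ell)$ bits on either channel. Each also has $n=\mathcal O(\delta^2\tau^4d\ell^2)$ blocks, which cost $\mathcal O(\ell^2)$ broadcast bits apiece.

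On a broadcast channel, take $\tau=\min\{1,M^{1/4}\delta^{-1/2}\}$. Then $\delta^2\tau^4\le M$, and the total is

$$\tilde{\mathcal O}(Md/\tau)=\tilde{\mathcal O}\big(d(M+M^{3/4}\sqrt\delta)\big).$$

On links, the server relays each bit of Algorithm 1 to all clients, which multiplies its cost by $\mathcal O(M)$. Taking $\tau=\delta^{-1/2}$ gives $\tilde{\mathcal O}(Md\sqrt\delta)$.

Undoing the normalization replaces $\delta$ by $\max\{1,\delta/\mu\}$. ∎

### D.2 Proof of Corollary 5

Let party 0 be a virtual client that holds $f_0$ and is excluded from all averages. At each synchronization, it sets

$$c^0=\overline{[u]}-\nabla f_0(w),\qquad v^0=\overline{[v]},\qquad y^0=\overline{[y]},$$

and then follows (3). The estimates of Lemma 1 hold for $m=0$ as well.

The state of party 0 is public. Steps 1–3 of Algorithm 1 can therefore be replaced by simulating its chain with shared Gaussian vectors, which never fails. Evaluating $a^m(X)$ and $\log p_m(X)$ takes $S$ gradient evaluations and $\mathcal O(Sd)$ operations. The number of blocks and $S$ are both polynomial in $\Theta$, and the rest of the proof is unchanged. ∎

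## E Proof of the lower bound

*Proof of Theorem 4.* Draw $s_1,\dots,s_M$ independently and uniformly from $\{0,1\}^d$, and let $f_m(x)=\frac12\|x-4Ms_m\|^2$. Then $\pi=\mathcal N(4\sum_ms_m,I)$. Divide client 1's output by four and round it. This recovers each coordinate of $\sum_ms_m$ with error probability at most $1/8+\Pr(|\mathcal N(0,1)|\ge2)<1/4$.

Fix $m\ne1$, and let $W$ consist of all the other inputs and all the coins. The transcript and $W$ determine a guess for each bit of $s_m$ with error probability below $1/4$. By Fano's inequality for each bit, the conditional mutual information between $s_m$ and the transcript given $W$ is at least $d(1-h_2(1/4))\ge d/6$. Here $h_2$ is the binary entropy.

Given $W$, the transcript is determined by the string of bits that client $m$ sends. The possible strings form a prefix-free set, so their expected length is at least their entropy. Client $m$ therefore sends at least $d/6$ bits in expectation. Summing over $m\ne1$ completes the proof. ∎
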